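# Exact Termwise Relaxations for Constrained Binary Problems with Submodular and More General Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of functions of binary variables is often relaxed by convexifying each epigraph and the feasible set separately. Baumann, Berckey and Buchheim showed that this yields the joint convex hull if all functions are submodular and there are no constraints. We replace both hypotheses by a necessary and sufficient condition. We fix an arbitrary feasible set and, for each function, its variables and a set of admissible edge directions. These sets contain the unit vectors and are closed under negation and under taking nonzero subvectors. The relaxation is exact for all admissible functions if and only if certain sections of the feasible polytope by equations $x_j=x_l$ and $x_j+x_l=1$ are integral, and it suffices to test midpoints of feasible solutions. In this case, feasible problems with integer data also have integer optimal Lagrangean multipliers. For models combining submodular functions with matroid, packing and covering constraints, we derive a parity condition on cycles that contains both the original theorem and the integrality of the matroid intersection polytope.

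## 1 Introduction

The objective function of a binary program frequently comes as a sum of terms, each depending on some of the variables. An important case is that of *submodular* terms, which satisfy

$$f(a\vee b)+f(a\wedge b)\le f(a)+f(b)$$

for all binary vectors $a,b$. Cut functions and maxima with nonnegative weights are examples. A natural relaxation introduces one epigraph variable per term and convexifies each term on its own. Baumann, Berckey and Buchheim [3, Theorem 2] proved that nothing is lost in this way if all terms are submodular and the problem is unconstrained. They also pointed out that constraints destroy this property in general.

Earlier results on the exactness of such relaxations are mainly of two kinds.

(a) The functions belong to a particular class. Yu and Küçükyavuz [18] extend the theorem of [3] to L$^\natural$-convex functions on integer boxes. Kılınç-Karzan et al. [14] apply it to mixing sets and show that one non-submodular function can make it fail. Wu et al. [17] study envelopes of functions that are submodular on several faces of the cube. Exactness also holds for two matroids [10] and for two M$^\natural$-convex functions [15], but not for three. For monomials with prescribed signs, it is characterized by balancedness [5, 7].

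(b) The functions are described by their edge directions, as in the work of Danilov and Koshevoy [8] and Baldwin and Klemperer [2]; see also [13]. Unimodularity of the directions implies exactness for two functions. This does not explain the theorem of [3], since the edge directions of submodular functions are not unimodular.

In this paper, we borrow the description by edge directions and determine the exact condition for binary variables. Our main result, Theorem 2, covers every feasible set, any number of functions and arbitrary overlaps of their variables. It assumes that the sets of directions are symmetric, contain the unit vectors and are closed under taking subvectors. Without constraints, the last assumption can be dropped (Theorem 3). Both theorems characterize exactness for *all* functions with the given directions, not for one given tuple of functions.

We fix notation in Section 2 and prove the characterization in Section 3. Section 4 is devoted to integer Lagrangean multipliers. In Section 5, we derive explicit criteria for submodular functions under arbitrary constraints, for mixed models, and for matroid and broadcast problems.

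## 2 The Problem

Let $S$ be a finite set, let $S_1,\dots,S_k\subseteq S$, and let $f_i\colon\{0,1\}^{S_i}\to\mathbb R\cup\{\infty\}$ be functions that are not identically $\infty$. We consider problems of the form

$$\min\Big\{\sum_{i=1}^k f_i(x|_{S_i}) \;\Big|\; x\in X\Big\},\qquad X\subseteq\{0,1\}^S. \tag{1}$$

Put $P_{f_i}=\operatorname{conv}\{(x,y)\in\{0,1\}^{S_i}\times\mathbb R\mid y\ge f_i(x)\}$. The termwise relaxation of (1) is

$$P(X)=\{(x,y)\in\operatorname{conv}X\times\mathbb R^k\mid (x|_{S_i},y_i)\in P_{f_i}\text{ for all }i\}.$$

We call it *exact* if

$$P(X)=\operatorname{conv}\{(x,y)\in X\times\mathbb R^k\mid y_i\ge f_i(x|_{S_i})\text{ for all }i\}. \tag{2}$$

The inclusion "$\supseteq$" always holds. In the exact case, separation for the joint hull reduces to separation for $\operatorname{conv}X$ and the individual $P_{f_i}$. The result of [3] reads as follows.

**Theorem 1** ([3]). *If $X=\{0,1\}^S$ and all $f_i$ are real-valued and submodular, then $P(X)$ is exact.*

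An *edge vector* of a polytope is the difference of two adjacent vertices. A segment counts as an edge of itself, and the empty polytope counts as integral.

Let $f\colon\{0,1\}^T\to\mathbb R\cup\{\infty\}$, and let $\varphi\le f$ be an affine function. The convex hull of the binary points with $f=\varphi$ is a *cell* of $f$. By LP duality, every convex combination of points with finite value lies in some cell. A small perturbation of $\varphi$ shows that every edge of a cell is itself a cell. The *edge vectors of $f$* are those of its cells.

A *type* on $T$ is a set $D\subseteq\{0,\pm1\}^T\setminus\{0\}$ with $D=-D$ that contains the unit vectors $e_j$. A function is *of type $D$* if all its edge vectors belong to $D$. A *subvector* of $d$ is a nonzero vector obtained by setting some entries of $d$, possibly none, to zero. A type is *hereditary* if it contains all subvectors of its members. The following types are hereditary.

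- **Type L** consists of the nonzero vectors in $\{0,1\}^T$ and their negatives. Every submodular function has this type. Indeed, if $[a,b]$ is a cell, then $f-\varphi$ also vanishes at $a\wedge b$ and $a\vee b$, so $a$ and $b$ are comparable.
- **Type M** consists of the vectors $\pm e_j$ and $e_j-e_l$ with $j\ne l$. A function is *M$^\natural$-convex* if, for all $a,b$ of finite value and all $j$ with $a_j>b_j$, some $d\in\{e_j\}\cup\{e_j-e_l\mid a_l<b_l\}$ satisfies $f(a-d)+f(b+d)\le f(a)+f(b)$. Such functions have type M, since for a cell $[a,b]$ this forces $a-d=b$. Examples are the $0/\infty$ indicator functions of the bases or independent sets of a matroid.
- **Type $*$** consists of all nonzero vectors in $\{0,\pm1\}^T$. Every function has this type.

## 3 A Polyhedral Approach

Fix a type $D_i$ on each set $S_i$. A *selection* is a tuple $\sigma=(\sigma_1,\dots,\sigma_k)$ in which each $\sigma_i\subseteq D_i$ consists of vectors with pairwise disjoint supports. Vectors from different sets $\sigma_i$ may overlap. Let $E_\sigma\subseteq\mathbb R^S$ be the affine space given by

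$$d_j\big(x_j-\tfrac12\big)=d_l\big(x_l-\tfrac12\big)\quad\text{for all } d\in\sigma_1\cup\dots\cup\sigma_k,\ \ j,l\in\operatorname{supp}d. \tag{3}$$

Each equation reads $x_j=x_l$ or $x_j+x_l=1$. We will show that the sections $\operatorname{conv}X\cap E_\sigma$ alone decide exactness. The starting point is the folklore fact that a two-dimensional 0/1-polytope is a triangle or a rectangle; see [19] for background.

**Lemma 1.** *Let $Q$ be a 0/1-polytope and $H$ a hyperplane such that $Q\cap H$ is integral. Then every edge vector of $Q\cap H$ is a sum of one or two edge vectors of $Q$ with disjoint supports.*

*Proof.* Let $[u,v]$ be an edge of $Q\cap H$, and let $\Phi$ be the smallest face of $Q$ containing its midpoint. The midpoint lies in the relative interior of $\Phi$, hence also in that of the face $\Phi\cap H$ of $Q\cap H$. Thus $\Phi\cap H=[u,v]$ and $\dim\Phi\le2$. Being binary, $u$ and $v$ are vertices of $\Phi$. If $\dim\Phi=1$, we are done.

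Otherwise $[u,v]$ is a diagonal of the polygon $\Phi$, which therefore has at least four vertices. The projection onto two suitable coordinates is injective on the affine hull of $\Phi$ and maps the vertices into $\{0,1\}^2$. So $\Phi$ is a parallelogram with vertices $u$, $u+d$, $u+d'$ and $v=u+d+d'$. If $d_j$ and $d'_j$ were both nonzero, both would equal $1-2u_j$, and $v_j$ would not be binary. □

We now give each function its own copy of its variables. Let $\Lambda=\{(i,j)\mid 1\le i\le k,\ j\in S_i\}$. Given 0/1-polytopes $Q_0\subseteq\mathbb R^S$ and $Q_i\subseteq\mathbb R^{S_i}$, define for $F\subseteq\Lambda$

$$R_F=\{(x^0,\dots,x^k)\in Q_0\times\dots\times Q_k\mid x^i_j=x^0_j\text{ for all }(i,j)\in F\}.$$

We refer to these equations as the *links* in $F$.

**Lemma 2.** *Suppose that some $R_F$ is not integral. Then there are sets $\sigma_i,\tau_i$ for $i=1,\dots,k$ with the following properties:*

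1. *$\sigma_i$ consists of edge vectors of $Q_i$ with pairwise disjoint supports.*
2. *$\tau_i$ arises from $\sigma_i$ by deleting some vectors and replacing each remaining one by a subvector.*
3. *$Q_0\cap E_\tau$ has a vertex that is the midpoint of two distinct vertices of $Q_0$.*

*Proof.* Choose $F$ inclusionwise minimal such that $R_F$ has a fractional vertex $z$. Clearly $F\neq\emptyset$. Let $\Phi=\Phi_0\times\dots\times\Phi_k$ be the smallest face of $R_\emptyset$ containing $z$, and let $V_i$ be the linear space parallel to $\Phi_i$. Since $z$ is a vertex of $R_F$ and lies in the relative interior of $\Phi$,

$$w=0\text{ is the only vector in }V_0\times\dots\times V_k\text{ satisfying all links in }F. \tag{4}$$

For each $F'\subsetneq F$, the polytope $\Phi\cap R_{F'}$ is a face of $R_{F'}$ and hence integral.

Fix $(p,q)\in F$, and put $F'=F\setminus\{(p,q)\}$ and $h(x)=x^p_q-x^0_q$. By (4), the function $h$ is injective on $\Phi\cap R_{F'}$. This polytope is integral and contains $z$, so it is a segment $[u,v]$ with binary endpoints and with $z$ in its relative interior. From $h(z)=0$ and $h(u),h(v)\in\{0,\pm1\}$ we obtain $h(u)=-h(v)=\pm1$. Consequently,

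$$z=\tfrac12(u+v)\qquad\text{and}\qquad u^0_q\ne v^0_q.$$

The segment $[u,v]$ arises from $\Phi$ by adding the links in $F'$ one at a time, and every intermediate polytope is integral. By repeated application of Lemma 1, $v-u$ is a sum of edge vectors of $\Phi$ with pairwise disjoint supports. Every edge vector of a product belongs to a single factor. Hence, for $i\ge1$,

$$v^i-u^i=\sum_{d\in\sigma_i}d,$$

where $\sigma_i\subseteq V_i$ has the first property.

Let $F_i=\{j\mid(i,j)\in F\}$. Obtain $\tau_i$ from $\sigma_i$ by setting all entries outside $F_i$ to zero and discarding zero vectors. For $j\in F_i$, the value $z^0_j=z^i_j$ equals $\frac12$ if $j$ lies in the support of a member of $\sigma_i$, and it is binary otherwise. In particular, $z^0\in Q_0\cap E_\tau$.

It remains to show that $z^0=\frac12(u^0+v^0)$ is a vertex of this polytope. Suppose that $z^0\pm w^0\in Q_0\cap E_\tau$. Both points lie in the face $\Phi_0$, so $w^0\in V_0$. Moreover, $w^0_j=0$ whenever $z^0_j$ is binary. By (3), for each $d\in\sigma_i$ there is a number $\alpha_{i,d}$ with

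$$w^0_j=\alpha_{i,d}\,d_j\quad\text{for all }j\in F_i\cap\operatorname{supp}d.$$

The vector $w^i=\sum_{d\in\sigma_i}\alpha_{i,d}\,d$ lies in $V_i$ and agrees with $w^0$ on all of $F_i$. Now (4) yields $w^0=0$. □

We say that $(X,f_1,\dots,f_k)$ has the *linking property* if all polytopes $R_F$ are integral whenever $Q_0=\operatorname{conv}X$ and each $Q_i$ is a cell of $f_i$. The next lemma uses one convex combination for all functions at once, which is the idea behind Tawarmalani's inclusion certificates [16].

**Lemma 3.** *The linking property implies that $P(X)$ is exact.*

*Proof.* Let $(x,y)\in P(X)$. Choose a cell $Q_i$ of $f_i$ containing $x|_{S_i}$, defined by $\varphi_i\le f_i$. Then $(x,x|_{S_1},\dots,x|_{S_k})\in R_\Lambda$. As $R_\Lambda$ is integral, $x$ is a convex combination $\sum_a\mu_a a$ of points $a\in X$ with $a|_{S_i}\in Q_i$ for all $i$. Therefore

$$\sum_a\mu_af_i(a|_{S_i})=\varphi_i(x|_{S_i})\le y_i\quad\text{for all }i,$$

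so $(x,y)$ lies in the right-hand side of (2). □

For the converse we need test functions. Given a selection $\sigma$ and $x\in\{0,1\}^{S_i}$, let $g_i(x)$ be the number of vectors $d\in\sigma_i$ for which $x$ violates (3).

**Lemma 4.** *If $D_i$ is hereditary, then $g_i$ is of type $D_i$. In any case, $(x,0)\in P_{g_i}$ if and only if $x\in[0,1]^{S_i}$ satisfies (3) for all $d\in\sigma_i$.*

*Proof.* Partition $S_i$ into the supports of the members of $\sigma_i$ and singletons. The function $g_i$ is a sum of functions on these blocks. Its cells are thus products, and each edge vector is supported in one block.

On $\operatorname{supp}d$, complementing the variables with $d_j=-1$ turns the summand into the submodular function $\max_jx_j-\min_jx_j$. So every edge vector of $g_i$ is, up to sign, a unit vector or a subvector of some $d\in\sigma_i$.

Finally, $g_i\ge0$, and its zero set is a product of pairs of opposite cube vertices, one pair per block. The convex hull of this set is the product of the corresponding diagonals, which is described by (3) and the bounds. □

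**Theorem 2.** *Let $X\subseteq\{0,1\}^S$ be arbitrary and let $D_1,\dots,D_k$ be hereditary types. The following statements are equivalent:*

- *(a) $P(X)$ is exact for all functions $f_i$ of type $D_i$.*
- *(b) $P(X)$ is exact for all real-valued functions $f_i$ of type $D_i$.*
- *(c) $\operatorname{conv}X\cap E_\sigma$ is integral for every selection $\sigma$.*
- *(d) For no selection $\sigma$ is the midpoint of two distinct points of $X$ a vertex of $\operatorname{conv}X\cap E_\sigma$.*

*If they hold, then the linking property holds for all functions of these types.*

*Proof.* The implications (a) ⇒ (b) and (c) ⇒ (d) are trivial.

Assume (b), let $x\in\operatorname{conv}X\cap E_\sigma$, and take $f_i=g_i$. By Lemma 4, $(x,0)\in P(X)$. By exactness and $g_i\ge0$, the point $x$ is a convex combination of points of $X$ at which all $g_i$ vanish. These points lie in $E_\sigma$, which proves (c).

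Assume (d), and suppose that the linking property fails for some functions of the given types. Since the types are hereditary, the tuple $\tau$ of Lemma 2 is a selection, contradicting (d). So the linking property holds, and Lemma 3 gives (a). □

Without constraints, the condition is purely combinatorial. Call a family of $0,\pm1$ vectors *orientable* if there is $s\in\{\pm1\}^S$ such that each member agrees with $s$ or with $-s$ on its support.

Consider the bipartite graph joining each member $d$ to each $j\in\operatorname{supp}d$ by an edge of sign $d_j$. By Harary's theorem [12], the edge signs of a graph are products of node signs if and only if no cycle has a negative product of signs. Hence the family is orientable if and only if this graph has no negative cycle. A cycle passing through $j,d,l$ picks up the factor $d_jd_l$.

**Theorem 3.** *Let $X=\{0,1\}^S$ and let $D_1,\dots,D_k$ be types, not necessarily hereditary. Then $P(X)$ is exact for all functions $f_i$ of type $D_i$, with values in $\mathbb R\cup\{\infty\}$, if and only if every selection is orientable. In this case the linking property holds.*

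*Proof.* Let all selections be orientable and suppose that the linking property fails. Take $\sigma$ and $\tau$ from Lemma 2. A vector $s$ orienting $\sigma$ also orients $\tau$. After complementing the variables with $s_j=-1$, all equations of $E_\tau$ have the form $x_j=x_l$. So $[0,1]^S\cap E_\tau$ is integral, a contradiction. Exactness follows from Lemma 3.

Conversely, given a selection $\sigma$, let $f_i$ be $0$ on the zero set of $g_i$ and $\infty$ elsewhere. Its cells are faces of a product of diagonals. Up to sign, its edge vectors are therefore members of $\sigma_i$ or unit vectors, so $f_i$ is of type $D_i$. Since $(\frac12\mathbf 1,0)\in P(X)$, exactness yields a binary point $a\in E_\sigma$. Then $s=2a-\mathbf 1$ orients $\sigma$. □

For type L we can always take $s=\mathbf 1$, which recovers Theorem 1.

For $k=2$, a cycle alternates between $\sigma_1$ and $\sigma_2$, and each variable lies in at most two supports. The vectors and variables of a negative cycle thus form a matrix of determinant $\pm2$. So total unimodularity of $D_1\cup D_2$ is sufficient, in agreement with [8]. It is not necessary, as the following example shows.

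*Example.* Partition $S$ into sets $U$ and $W$ with at least three elements each. Let $D$ consist of type L on $U$, type M on $W$, and the mixed vectors $\pm(\mathbf 1_A-e_j)$ with $A\subseteq U$, $|A|>|U|/2$ and $j\in W$. This type is not totally unimodular, and no complementation moves it into type L or type M. Nevertheless, the unconstrained relaxation is exact for any two functions of type $D$.

Indeed, cycles with all variables in $U$ or all in $W$ are positive. Each $\sigma_i$ contains at most one mixed vector, so any other cycle crosses between $U$ and $W$ once through $\sigma_1$ and once through $\sigma_2$. It then passes through an even number of vectors supported in $W$, and is again positive.

For three functions of one common type, no such examples exist.

**Corollary 1.** *Let $D$ be a type on $S$ such that $P(\{0,1\}^S)$ is exact for any three functions of type $D$. Then, after complementing a fixed set of variables, all functions of type $D$ are submodular.*

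*Proof.* Suppose that $D$ is not orientable, and choose a negative cycle with as few vectors as possible. If two nonconsecutive vectors shared a variable, the path through this variable would split the cycle into two closed walks with fewer vectors. One of them would be negative and hence contain a negative cycle. So nonconsecutive vectors have disjoint supports. Coloring the vectors with three colors, consecutive ones differently, gives a non-orientable selection. This contradicts Theorem 3.

After complementing, every function $f$ of type $D$ is thus of type L. Let $a,b$ have finite values. Apply Theorem 3 for type L to $f$ and the $0/\infty$ indicator function of $\{a\wedge b,a\vee b\}$. Exactness at $\frac12(a+b)$ gives $f(a\wedge b)+f(a\vee b)\le f(a)+f(b)$. □

## 4 A Lagrangean Decomposition Approach

Dualizing all links with multipliers $\lambda\in\mathbb R^\Lambda$ gives the lower bound

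$$Z(\lambda)=\min_{x\in X}\sum_{(i,j)\in\Lambda}\lambda_{ij}x_j+\sum_{i=1}^k\ \min_{x\in\{0,1\}^{S_i}}\Big(f_i(x)-\sum_{j\in S_i}\lambda_{ij}x_j\Big)$$

for Problem (1). For a single function, the best such bound is identified with the LP bound in [3, Theorem 3]. Under our conditions the duality gap vanishes, and integer multipliers suffice for integer data. For two matroids, this is the weight splitting theorem of Frank [11].

**Theorem 4.** *Let the conditions of Theorem 2 or Theorem 3 hold, let each $f_i$ be of type $D_i$, and let (1) have a finite optimum. Then this optimum equals $Z(\lambda)$ for some $\lambda$. If all finite values of the $f_i$ are integers, one can choose $\lambda\in\mathbb Z^\Lambda$.*

*Proof.* For $F\subseteq\Lambda$, let $W_F$ be the set of binary points $(x^0,\dots,x^k)$ with $x^0\in X$ that satisfy the links in $F$. Let $g(x)=\sum_if_i(x^i)+\ell(x)$ with $\ell$ linear. Fix $(p,q)\in F$, and put $F'=F\setminus\{(p,q)\}$ and $h(x)=x^p_q-x^0_q$. For $t\in\{0,\pm1\}$, define

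$$m_t=\min\{g(x)\mid x\in W_{F'},\ h(x)=t\}.$$

The value $m_0$ is finite. We claim that $2m_0\le m_{-1}+m_1$.

We may assume that $m_{-1}$ and $m_1$ are finite. Let $z$ be the midpoint of two corresponding minimizers. Choose cells $Q_i\ni z^i$, defined by $\varphi_i\le f_i$, and let $Q_0=\operatorname{conv}X$. Then $z\in R_F$. The affine function $\varphi(x)=\sum_i\varphi_i(x^i)+\ell(x)$ is at most $g$, with equality at the binary points of $R_F$. By the linking property, one of these points, say $a$, satisfies $\varphi(a)\le\varphi(z)$. Hence

$$m_0\le g(a)=\varphi(a)\le\varphi(z)\le\tfrac12(m_{-1}+m_1).$$

By the claim, there is a real number $\lambda_{pq}$ with $m_0-m_{-1}\le\lambda_{pq}\le m_1-m_0$. It can be chosen integer if all finite values of $g$ are integers. As $m_t-\lambda_{pq}t\ge m_0$ for all $t$, we obtain

$$\min_{W_F}g=\min_{W_{F'}}\,(g-\lambda_{pq}h).$$

Start with $F=\Lambda$ and $\ell=0$, and remove the links one by one in this way. The minimum never changes, and its final value is $Z(\lambda)$. □

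## 5 Applications

### 5.1 Submodular Functions under Arbitrary Constraints

We first determine the feasible sets for which Theorem 1 remains true. Let $G$ be the graph on $S$ in which two variables are adjacent if they lie in a common set $S_i$.

**Theorem 5.** *For $X\subseteq\{0,1\}^S$, the following are equivalent:*

- *(a) $P(X)$ is exact for all submodular functions on $S_1,\dots,S_k$.*
- *(b) For all $a,b\in X$, the point $\frac12(a+b)$ is a convex combination of points of $X$ that are constant on each component of $G[\operatorname{supp}(a-b)]$.*

*Proof.* For $a,b\in X$, put $z=\frac12(a+b)$ and $C=\operatorname{supp}(a-b)$.

Assume (a). Let $\sigma_i=\{\mathbf 1_{S_i\cap C}\}$ if $S_i\cap C\neq\emptyset$, and $\sigma_i=\emptyset$ otherwise. The test functions $g_i$ are submodular and $z\in E_\sigma$. As in the proof of Theorem 2, $z$ is a convex combination of points of $X\cap E_\sigma$. These points are constant on each set $S_i\cap C$, hence on each component of $G[C]$.

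Assume (b), and let $a\ne b$ and $z\in E_\sigma$ for a selection of type L. Every nontrivial equation of $E_\sigma$ has the form $x_j=x_l$ for an edge $jl$ of $G$, with both ends in $C$ or both outside $C$. The points provided by (b) agree with $z$ outside $C$, so they all lie in $E_\sigma$. Hence $z$ is not a vertex of $\operatorname{conv}X\cap E_\sigma$, and Theorem 2 gives (a). □

If $G$ is complete, condition (b) says that $X$ is closed under $\wedge$ and $\vee$. For sparser graphs, many other feasible sets qualify, as we show next.

### 5.2 Mixed Models

Let each $D_i$ be one of the types L, M and $*$. Suppose that we are also given *rows* of the form

$$\sum_{j\in T}x_j\le1,\qquad\sum_{j\in T}x_j=1\qquad\text{or}\qquad\sum_{j\in T}x_j\ge1.$$

For a set $I$ of rows, let $Q^I$ be the set of their solutions in $[0,1]^S$, and let $X^I=Q^I\cap\{0,1\}^S$. A 0/1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column. We use the classical fact that $Q^I$ is integral if the coefficient matrix is balanced [4, 6].

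The *incidence graph* joins each function and each row to its variables. We call a cycle in this graph *critical* if both of the following hold:

- Each row on the cycle contains exactly two variables of the cycle.
- The cycle contains a function of type $*$, or the total number of rows and functions of type M on it is odd.

The closest earlier conditions are those for monomials [5, 7, 9]. Here the terms are arbitrary functions of the given types.

**Theorem 6.** *The following are equivalent:*

- *(a) For every set $I$ of rows, $Q^I$ is integral and $P(X^I)$ is exact for all functions of the given types.*
- *(b) The incidence graph has no critical cycle.*

*Proof.* Assume (b). A submatrix violating balancedness decomposes into cycles, one of which has an odd number of rows and is critical. So the matrix is balanced and $Q^I=\operatorname{conv}X^I$.

We verify condition (d) of Theorem 2. Suppose that the midpoint $z$ of two distinct points of $X^I$ is a vertex of $Q^I\cap E_\sigma$, and let $C=\{j\mid z_j=\frac12\}$. By (3), the support of each vector of $\sigma$ is contained in $C$ or disjoint from it. A row of $I$ that is tight at $z$ and meets $C$ does so in exactly two variables $j,l$. Assign the vector $e_j-e_l$ to such a row.

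Consider these row vectors together with the vectors of $\sigma$ supported in $C$. If $s$ oriented this family, then $z\pm\varepsilon\sum_{j\in C}s_je_j$ would lie in $Q^I\cap E_\sigma$ for small $\varepsilon>0$. As $z$ is a vertex, the family must have a negative cycle.

Replace each vector on this cycle by its function or row. Consecutive vectors overlap and therefore belong to different nodes, and no variable is repeated. We thus obtain a closed walk in the incidence graph without repeated edges. It decomposes into cycles, all of which satisfy the first condition for being critical.

By (b), none of these cycles contains a function of type $*$, and each contains an even number of rows and functions of type M. A passage through a row or a function of type M contributes the factor $-1$, while a passage through a function of type L contributes $+1$. So the original cycle is positive, a contradiction.

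Conversely, consider a critical cycle with variable set $C$, and let $I$ be its set of rows. Give each function on the cycle, with cycle neighbors $j$ and $l$, the form

$$|x_j-x_l|\ \text{ for type L},\qquad|x_j+x_l-1|\ \text{ for type M}.$$

For type $*$, choose between these forms so that the total number of rows and functions of the second form is odd. Let all other functions be zero. By Lemma 4, all functions have the required types.

If (a) holds, then $(\frac12\mathbf 1_C,0)\in P(X^I)$. By exactness, some binary point vanishes outside $C$, satisfies all rows of $I$ with equality, and is a zero of all functions. Its entries change an odd number of times around the cycle, which is impossible. □

In particular, *for submodular and M$^\natural$-convex functions without rows, the relaxation is always exact if and only if every cycle of the incidence graph contains an even number of the M$^\natural$-convex functions.* The two counterexample functions above are submodular and M$^\natural$-convex, respectively.

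If all functions are submodular, this is Theorem 1. If there are just two functions, both M$^\natural$-convex, then every cycle contains both, and we recover the polyhedral intersection theorems of [10, 15]. The sufficiency carries over to integer variables, where it extends the joint epigraph theorem of [18].

**Corollary 2.** *Let each $f_i\colon\mathbb Z^{S_i}\to\mathbb R\cup\{\infty\}$ be L$^\natural$-convex or M$^\natural$-convex, and let every cycle of the incidence graph contain an even number of functions of the second kind. Then (2) holds for $X=\mathbb Z^S$, with $P_{f_i}$ defined over $\mathbb Z^{S_i}$.*

*Proof.* Both kinds of functions are integrally convex [15]. Thus $(x,y)\in P_{f_i}$ implies that $(x,y)$ lies in the convex hull of the epigraph of the restriction of $f_i$ to $\lfloor x\rfloor+\{0,1\}^{S_i}$. These restrictions are submodular or M$^\natural$-convex, respectively [15]. Given $(x,y)\in P(\mathbb Z^S)$, it therefore suffices to apply Theorem 6 without rows on the cube $\lfloor x\rfloor+\{0,1\}^S$. □

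### 5.3 Matroid Constraints and Broadcast

If the sets $S_i$ are disjoint, we obtain an explicit answer for each individual matroid. Let $K_1,\dots,K_m$ be the connected components of a matroid on $S$. Let $B$ be the bipartite multigraph with nodes $S_1,\dots,S_k$ and $K_1,\dots,K_m$ in which each element of $S_i\cap K_t$ is an edge between $S_i$ and $K_t$. Two parallel edges count as a cycle of length two.

**Corollary 3.** *Let $X$ be the set of bases of a matroid, and let $S_1,\dots,S_k$ be pairwise disjoint. Then $P(X)$ is exact for all submodular functions on these sets if and only if the length of every cycle of $B$ is divisible by four.*

*Proof.* Suppose that the cycle condition holds. The polytope $\operatorname{conv}X$ is the product of the base polytopes of the components. Represent each factor by its $0/\infty$ indicator function, which is of type M. Every cycle of the resulting incidence graph contains an even number of these functions. Exactness follows from Theorem 6 by projecting out their epigraph variables.

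Conversely, take a cycle of $B$ through an odd number of components. In each of them, the two elements $j,l$ of the cycle lie in a common circuit. So the component has two bases that differ only by exchanging $j$ and $l$. Combining these with fixed bases of the other components gives $a,b\in X$ that differ exactly on the cycle.

Every basis in a convex combination for $\frac12(a+b)$ agrees with $a$ off the cycle, and hence contains exactly one element of each pair $j,l$. By parity, it cannot also be constant on each pair of cycle elements sharing a set $S_i$. So condition (b) of Theorem 5 fails. □

As an example, consider the broadcast problem of [3] on an acyclic digraph whose source reaches every node. The arborescences are the bases of a partition matroid whose components are the sets of arcs entering a node. The cost of a node is a submodular function of its outgoing arcs. Here $B$ is obtained by splitting each node into a sender and a receiver.

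The model with one epigraph variable per node is therefore exact for all submodular node costs precisely when this graph has no cycle of length $2$ modulo $4$. Related odd-cycle criteria are known for facility location with fixed opening costs [1].

## 6 Conclusion

We have characterized when termwise convexification is exact for all binary functions of prescribed hereditary types over an arbitrary feasible set. Every failure is witnessed by a midpoint of two feasible solutions and by equations in two variables. The exactness theorems for any number of submodular functions and for two matroids are both instances of this condition.

The characterization does not decide exactness for one given tuple of functions, and we do not claim that it can be tested efficiently for general $X$. We also leave open the constrained case for types that are not hereditary.
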